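# A Complexity Dichotomy for Entropy-Regularized Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify finite partially observed Markov decision processes (POMDPs) regularized by a fixed nonnegative rational combination of conditional entropies of the state, observation, and control trajectories. With the horizon and inverse accuracy given in unary, approximating the optimal cost is PSPACE-complete if the regularizer agrees on deterministic policies with a combination of the smoother and input-output entropies. It is NEXP-complete in every other case. When the model and horizon $T$ are both inputs, the optimal trade-off between control cost and bits sent over a zero-delay prefix-free link is NEXP-hard to approximate within $T^{1-\kappa}$, for every fixed $\kappa\in(0,1)$. In contrast, with stochastic policies and the same unary conventions, rewarding conditional entropies or penalizing the directed information from observations to controls gives PSPACE-complete problems.

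## I. Introduction

Entropies of whole trajectories serve as costs in several parts of stochastic control. The entropy of the states given the observations and controls (the *smoother entropy*) measures how well a trajectory can be estimated [2]. The entropy of the states alone measures how predictable a system is [3]. The entropy of the controls, and the directed information flowing into them, measure how much data a feedback loop uses [4], [5]. For each such cost, a basic question is whether standard POMDP techniques still apply.

Molloy and Nair [1] showed that they do for combinations of the smoother entropy and the *input-output entropy*, which is the entropy of the observations and controls. They obtained a concave belief-state cost that can be treated as in [6], and a standard POMDP when the two weights are equal. One of their motivations was to trade data rate against control cost. However, the input-output entropy charges for every observation, including those that the controller does not need. If the sensor may choose what to send, directed information determines the rate only up to a logarithmic number of bits per step [5], and exact structural results involve a belief about the sensor's belief [7]. This leaves open whether better reformulations exist for the remaining costs.

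Complexity theory can address all efficient reformulations at once. Standard finite-horizon POMDPs are PSPACE-complete [8]. Decentralized POMDPs are NEXP-complete [9], even to approximate [10], but those results rely on two agents who each know something that the other does not. For a single decision maker, several one-step entropy optimizations are NP-hard [11], [12]. We know of no earlier NEXP-hardness result for one controller with perfect recall and an entropy cost.

The main contribution of this paper is to show that the family of [1] is maximal. For finite models, with the horizon and inverse accuracy in unary, we prove the following.

1. A fixed nonnegative combination of conditional trajectory entropies either reduces to the family of [1] and is PSPACE-complete, or is NEXP-complete (Theorem IV.1). The second case includes the state entropy and the control entropy. It admits no polynomial-time reduction to standard finite-horizon POMDPs unless PSPACE = NEXP.
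2. The rate-cost trade-off with prefix-free feedback codes is NEXP-hard to approximate within $T^{1-\kappa}$ when the model is part of the input (Theorem V.1).
3. With stochastic policies, all nonnegative entropy *rewards*, and the directed-information penalty, can be handled in polynomial space (Theorem III.1).

Section II poses the problem. Sections III and IV prove the upper and lower bounds. Section V treats networked control, Section VI gives an example, and Section VII concludes.

*Notation:* We write $X^T=(X_0,\ldots,X_T)$. Logarithms have base 2, $h$ is the binary entropy, and $D$ is relative entropy. If $Z,Z'$ take values in a set of size $n$ and differ with probability $p$, Fano's inequality [13] gives

$$|H(Z)-H(Z')|\le h(p)+p\log n. \tag{1}$$

If $Z$ differs from one fixed value with probability $p$, Gibbs' inequality with weights $1,2^{-L},\ldots,2^{-L}$ gives

$$H(Z)\le Lp+n2^{1-L}\qquad\text{for all }L>0. \tag{2}$$

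## II. Problem Formulation

Consider finite state, observation, and control spaces of sizes $N_x,N_y,N_u$. As in [1], a model consists of the law of $(X_0,Y_0)$, kernels $p(x_{k+1}|x_k,u_k)$ and $p(y_{k+1}|x_{k+1},u_k)$, and costs $c$ and $c_T$. A policy $\mu$ draws $U_k$ from a probability mass function (pmf) $\mu(\cdot|I_k)$, where $I_k=(Y^k,U^{k-1})$. It induces a trajectory pmf $p_\mu$ and the cost

$$J_\mu=E_\mu\Big[c_T(X_T)+\sum_{k=0}^{T-1}c(X_k,U_k)\Big].$$

Abbreviate $X=X^T$, $Y=Y^T$, and $U=U^{T-1}$. A *regularizer* is an expression

$$\Phi_\mu=\sum_{S,S'\subseteq\{X,Y,U\}}w_{S,S'}H_\mu(S|S')=\sum_{S\ne\emptyset}a_SH_\mu(S)$$

with fixed rational weights. The coefficients $a_S$ come from expanding $H(S|S')=H(S\cup S')-H(S')$. We call $\Phi$ a *penalty* if all the weights $w_{S,S'}$ are nonnegative, and a *reward* if all are nonpositive.

We study $V=\min_\mu(J_\mu+\Phi_\mu)$. The input to the *gap problem* is a rational model given by explicit tables, a rational $\tau$, and integers $T,d$ in unary. The task is to distinguish $V\le\tau$ from $V\ge\tau+1/d$. By bisection, this is equivalent to approximating $V$ to inverse-polynomial accuracy. The geometric horizon of [1] is treated in Corollary IV.2.

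Under a deterministic policy, $U$ is a function of $Y$. Hence

$$\Phi=a_XH(X)+a_UH(U)+a_{XU}H(X,U)+\beta H(X|Y,U)+\lambda H(Y,U), \tag{3}$$

where $\beta=\sum_{S\supseteq\{X,Y\}}a_S$ and $\lambda=\sum_{S\ni Y}a_S$. The last two terms form the regularizer of [1]. Our dichotomy is governed by the condition

$$a_X=a_U=a_{XU}=0. \tag{4}$$

## III. Regularizers Solvable in Polynomial Space

We first collect general bounds and the consequences of (4). We then treat entropy rewards by a method that does not use a belief-state reformulation.

### A. Deterministic Policies and Belief-State Costs

**Lemma III.1.** *For a penalty, some deterministic policy is optimal. Moreover, $\sum_{S\in\mathcal F}a_S\ge0$ for every family $\mathcal F$ of nonempty sets that is closed under taking supersets. In particular, $\beta,\lambda\ge0$.*

*Proof:* Drawing a control in advance for every information state writes $p_\mu$ as a mixture of laws of deterministic policies. The cost $J_\mu$ is linear in this law, and conditional entropy is concave in it. This proves the first claim. For the second, each term $H(S\cup S')-H(S')$ contributes either zero or its weight to the sum. ∎

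**Lemma III.2.** *For every regularizer, the gap problem is PSPACE-hard and lies in NEXP, both over all policies and over deterministic policies. Under (4), the problem over deterministic policies lies in PSPACE.*

*Proof:* The unregularized threshold problem is PSPACE-hard [8]. Its optimum and threshold have a common denominator of polynomial length that can be computed from the input. Since $|\Phi_\mu|$ is polynomially bounded, scaling the costs reduces this problem to ours.

For membership in NEXP, guess a policy whose probabilities are multiples of $2^{-m}$, and evaluate it by enumerating trajectories. An optimal policy and its rounding can be coupled so that their trajectories differ with probability at most $TN_u2^{-m}$. By (1), polynomial $m$ suffices. Deterministic policies need no rounding.

Under (4), the identities of [1, Sec. III] give, for deterministic $\mu$,

$$\Phi_\mu=\lambda H(Y_0)+E_\mu\Big[\beta\tilde G_1(\pi_T)+\sum_{k<T}(\beta\tilde G_2+\lambda\tilde G_3)(\pi_k,U_k)\Big].$$

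Here $\pi_k$ is the pmf of $X_k$ given $i_k$, and the three functions are $H(X_T|i_T)$, $H(X_k|X_{k+1},i_k,u_k)$, and $H(Y_{k+1}|i_k,u_k)$. Beliefs have polynomial bit length. Depth-first dynamic programming therefore uses polynomial space. ∎

### B. Entropy Rewards and Directed Information

The directed information from observations to controls is $I(Y\to U)=\sum_{k<T}I(Y^k;U_k|U^{k-1})$. The chain rule (cf. [1, Lemma III.1]) gives

$$I_\mu(Y\to U)=E_\mu[-\log p(Y\|U)]-H_\mu(Y|U), \tag{5}$$

where $p(y\|u)=p(y_0)\prod_{k<T}p(y_{k+1}|i_k,u_k)$ does not depend on $\mu$.

The next proof uses an iteration of Blahut–Arimoto type [14], for which causal versions appear in [4], [15]. Running polynomially many such iterations on an exponentially large problem in polynomial space is an idea familiar from [16].

**Theorem III.1.** *Let $\Phi$ be a reward and let $\lambda\ge0$ be a fixed rational. The gap problem for minimizing $J_\mu+\Phi_\mu+\lambda I_\mu(Y\to U)$ over all policies is PSPACE-complete.*

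*Proof:* Hardness follows by scaling, as above. By (5), the objective has the form

$$\Psi(\mu)=E_\mu[\ell]-\sum_jw_jH_\mu(S_j|S_j'),\qquad w_j\ge0,$$

where $\ell$ is a policy-independent function of the trajectories. Put $\bar w=1+\sum_jw_j$. We consider only trajectories that have positive probability under the uniform policy $\mu_0$.

Given a strictly positive policy $\mu_n$, set $\ell_n=\ell+\sum_jw_j\log p_{\mu_n}(S_j|S_j')$. The difference $\Psi(\mu)-E_\mu[\ell_n]$ is a weighted sum of conditional relative entropies. Therefore

$$E_\mu[\ell_n]\le\Psi(\mu)\le E_\mu[\ell_n]+\bar wD(p_\mu\|p_{\mu_n}). \tag{6}$$

Starting from $V_n(i_T)=E[\ell_n|i_T]$, define backwards in time

$$\begin{aligned}
Q_n(i_k,u)&=E[V_n(I_{k+1})|i_k,u],\\
V_n(i_k)&=-\bar w\log\sum_u\mu_n(u|i_k)2^{-Q_n(i_k,u)/\bar w},\\
\nu_n(u|i_k)&=\mu_n(u|i_k)2^{(V_n(i_k)-Q_n(i_k,u))/\bar w}.
\end{aligned}$$

These conditional expectations use only the model's kernels. Let $v_n=E[V_n(I_0)]$. Summing $\bar w\log(\nu_n/\mu_n)=V_n-Q_n$ along a trajectory and taking expectations gives, for every $\mu$,

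$$v_n=E_\mu[\ell_n]+\bar w\big[D(p_\mu\|p_{\mu_n})-D(p_\mu\|p_{\nu_n})\big].$$

Apply this identity and (6) to $\nu_n$, and then to an optimal policy with law $p^*$ and value $\Psi^*$. We obtain

$$\Psi^*\le v_n\le\Psi^*+\bar w\big[D(p^*\|p_{\mu_n})-D(p^*\|p_{\nu_n})\big]. \tag{7}$$

Fix $\eta\in(0,1/2)$. Form $\mu_{n+1}$ by rounding upper approximations of $(1-\eta)\nu_n$ up to positive numbers with $O(\log(N_u/\eta))$ bits, and assigning the remaining mass to one control. Then $\mu_{n+1}\ge(1-\eta)\nu_n$, so

$$D(p^*\|p_{\mu_{n+1}})\le D(p^*\|p_{\nu_n})+2T\eta.$$

Since $D(p^*\|p_{\mu_0})\le T\log N_u$, summing (7) yields

$$0\le\min_{n<n_0}v_n-\Psi^*\le\bar wT\Big(\frac{\log N_u}{n_0}+2\eta\Big).$$

Polynomial $n_0$ and $1/\eta$ thus suffice.

Finally, we never store a policy. An entry of $\mu_{n+1}$, or the number $v_n$, is computed by depth-first enumeration, recomputing entries of $\mu_n$ whenever they are needed. The probabilities inside logarithms have polynomial bit length. Averaging and the soft minimum defining $V_n$ are nonexpansive in the maximum norm, so polynomial precision suffices. The recursion has $n_0$ levels, each using polynomial space. ∎

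## IV. Hardness of All Remaining Penalties

An entropy is the loss of an optimal predictor. A predictor that sees the controls but not the observations knows less than the controller. We exploit this by making its predictions encode an exponentially long proof.

### A. Tests with Invertible Queries

We use the theorem of Ben-Sasson and Viola [17, Theorem 1.1] in the following form. For each language in NEXP, a polynomial-time algorithm turns an input into maps $q_1,\ldots,q_t:\mathbb F_2^r\to\mathbb F_2^r$ and a 3-CNF formula $\psi$ in $t$ variables such that:

- each output bit of each $q_i$ is a constant, an input bit, or a negated input bit;
- for a yes-input, some $\Pi:\mathbb F_2^r\to\{0,1\}$ satisfies $\psi(\Pi(q_1(z)),\ldots,\Pi(q_t(z)))$ for all $z$;
- for a no-input, every $\Pi$ does so for at most half of all $z$.

We need each query to be a bijection. A *test* $f$ consists of indices $i_{f,l}\in\mathbb Z_t$ and affine bijections $\phi_{f,l}$ of $\mathbb F_2^r$ for $l=1,2,3$, an integer $0\le s_f\le r$, and a nonempty set $D_f\subseteq\mathbb F_2^3$. A string $z$ is *active* for $f$ if its first $s_f$ bits are zero. A *table* is a map $g:\{1,2,3\}\times\mathbb Z_t\times\mathbb F_2^r\to\{0,1\}$. It *fails* $(f,z)$ if $z$ is active and

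$$\big(g(l,i_{f,l},\phi_{f,l}(z))\big)_{l=1}^3\notin D_f.$$

The next proof copies variables and tests the copies for equality, as in [18].

**Lemma IV.1.** *For each language in NEXP, one can compute in polynomial time a list of tests and an inverse-polynomial $\delta\in(0,1]$ with the following properties, for independent uniform $f$ and $z$:*

1. *$t$ is a power of two, and $i_{f,l}$ is uniform on $\mathbb Z_t$ for each $l$;*
2. *for a yes-input, some table never fails;*
3. *for a no-input, every table fails with probability at least $\delta$.*

*Proof:* Repeat a query until $t$ is a power of two. Order the queries so that their images $\mathcal V_i$, which are affine subspaces, have nondecreasing dimension. Use the following tests, ignoring the third query where it is not needed.

(a) For each $i$, require $g(1,i,z)=g(2,i,z)=g(3,i,z)$.

(b) For each coordinate $j$ that $q_i$ does not use, require $g(1,i,z)=g(2,i,z+e_j)$, where $e_j$ is the $j$th unit vector.

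(c) For $j<i$ with $\mathcal V=\mathcal V_i\cap\mathcal V_j\ne\emptyset$, require $g(1,i,z)=g(2,j,\phi(z))$ on $q_i^{-1}(\mathcal V)$. Here $\phi$ is an affine bijection with $q_j\circ\phi=q_i$ on that set.

(d) For each clause of $\psi$, on variables $i_1,i_2,i_3$, require that the bits $g(l,i_l,z)$ satisfy it.

To construct $\phi$ in (c), note that $q_i^{-1}(\mathcal V)$ is affinely isomorphic to the product of $\mathcal V$ and a fiber of $q_i$, and likewise for $q_j$. The fibers of $q_j$ are at least as large. There is thus an affine injection $q_i^{-1}(\mathcal V)\to q_j^{-1}(\mathcal V)$ preserving the point of $\mathcal V$, and it extends to an affine bijection. An affine change of $z$ puts the active set in the required form. All of this is Gaussian elimination.

For a yes-input, the table $g(l,i,z)=\Pi(q_i(z))$ never fails.

Conversely, suppose that each test fails with probability at most $\eta$ over $z$, and put $g_i=g(1,i,\cdot)$. By (a) and (b), flipping an unused coordinate changes $g_i$ with probability at most $2\eta$. Resampling the unused coordinates one at a time therefore changes it with probability at most $r\eta$. Fixing the best resampled values gives a function $\Pi_i$ on $\mathcal V_i$ with

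$$P\big(g_i(z)\ne\Pi_i(q_i(z))\big)\le r\eta.$$

Since $\phi(z)$ is uniform, (a) and (c) now give, for $j<i$,

$$P\big(q_i(z)\in\mathcal V_j,\ \Pi_i(q_i(z))\ne\Pi_j(q_i(z))\big)\le(2r+2)\eta.$$

Let $\Pi(v)=\Pi_j(v)$ for the least $j$ with $v\in\mathcal V_j$, and let $\Pi(v)=0$ if there is no such $j$. Outside an event of probability at most $t^2(2r+2)\eta$, we have $g(l,i,z)=\Pi(q_i(z))$ for all $l$ and $i$. If $\psi$ has $m$ clauses, it thus rejects $\Pi$ with probability at most $(t^2(2r+2)+m)\eta$. For a no-input this is at least $1/2$, so some test fails with inverse-polynomial probability.

Finally, add to each test its $t-1$ cyclic shifts of the indices, with accepting set $\mathbb F_2^3$. This makes each $i_{f,l}$ uniform. The number of tests remains polynomial, which gives the required $\delta$. ∎

### B. Control Entropy of a Relay Task

Set $\epsilon=\delta/44$ and $T=2r+3$. In the *relay task*, the controller observes a sequence $\Xi=(\Xi_0,\ldots,\Xi_T)$ of independent source symbols.

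- The symbol $\Xi_0$ contains a uniform key $K\in\mathbb F_2^3$ and an independent header. The header is a uniform test $f$ with probability $\epsilon$, and a uniform index $i\in\mathbb Z_t$ otherwise.
- The symbols $\Xi_1,\ldots,\Xi_r$ are the bits of a uniform string $z$.
- The symbol $\Xi_{r+1}=l$ takes the values $1,2,3$ with probabilities $\frac12,\frac14,\frac14$.
- Later symbols are blank.

The controls before time $r$ must be blank. At time $r$, before seeing $l$, the controller outputs a commitment $C\in\mathbb F_2^3$. It then outputs a table position $N$, using one step for its first two components and $r$ steps for its bits. Its last control is an answer bit $\Gamma$. Play is *legal* if it has this format and obeys the following rules.

- With an index header $i$, it has $C=K$ and $N=(l,i,z)$. The bit $\Gamma$ is free.
- With a test header $f$, it has $C+K\in D_f$ whenever $z$ is active. Also, $N=(l,i_{f,l},\phi_{f,l}(z))$ and $\Gamma=(C+K)_l$.

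Every legal history has a legal continuation. Put $h_0=\frac92+\log t+r$ and $\Delta=\epsilon\delta/4$.

**Lemma IV.2.** *For a yes-input, there are legal deterministic policies with $H(U)=h_0$ and with $H(U)=h_0+h(\epsilon)$. Under the first, every positive conditional probability $p(u_k|u^{k-1})$ is a power of two. For a no-input, every legal deterministic policy satisfies*

$$h_0+\Delta\le H(U)\le h_0+h(\epsilon)-\Delta.$$

*Proof:* For a legal policy, $H(U)=H(C,N)+H(\Gamma|C,N)$.

Let $P_0$ and $P_1$ be the laws of $(C,N)$ given an index header and a test header, respectively. By Lemma IV.1 and bijectivity, they have the same $N$-marginal. Under $P_0$, the commitment is uniform and independent of $N$. Thus $P_1\le8P_0$. With $P=(1-\epsilon)P_0+\epsilon P_1$, we obtain

$$0\le h_0-H(C,N)=D(P\|P_0)\le\epsilon^2\log e\sum\frac{(P_1-P_0)^2}{P_0}\le11\epsilon^2, \tag{8}$$

because the sum is at most 7.

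*Yes-inputs.* Let $g$ never fail. Given a test header, choose $C+K$ to be the three answers of $g$. Then $P_1=P_0$, and $\Gamma=g(N)$ on tests. Answering $g(N)$ on index headers gives $H(U)=h_0$, with conditional probabilities as claimed. Answering $1-g(N)$ instead gives $H(U)=h_0+h(\epsilon)$.

*No-inputs.* We first show that every Boolean function $G$ satisfies

$$P\big(\Gamma\ne G(C,N)\mid\text{test header}\big)\ge\delta/4. \tag{9}$$

For each $c\in\mathbb F_2^3$, the function $G(c,\cdot)$ is a table. Let $b(c,f,z)\in\mathbb F_2^3$ be its three answers to $(f,z)$. The commitment is a function of $(f,z,K)$.

Suppose that, for given $(f,z,K)$, the policy agrees with $G$ for all three values of $l$. Then $K=C+b(C,f,z)$. By legality, $G(C,\cdot)$ does not fail $(f,z)$. Hence, for fixed $(f,z)$, the number of such keys is at most the number of $c$ for which $G(c,\cdot)$ does not fail. Averaging and applying Lemma IV.1 shows that full agreement has probability at most $1-\delta$. Without full agreement, the independent symbol $l$ selects a disagreement with probability at least $1/4$. This proves (9).

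For the lower bound, let $G$ be the most likely value of $\Gamma$ given $(C,N)$. Since $h(p)\ge2p$ on $[0,1/2]$, (9) gives $H(\Gamma|C,N)\ge\epsilon\delta/2$. By (8),

$$H(U)\ge h_0+\epsilon\delta/2-11\epsilon^2=h_0+\Delta.$$

For the upper bound, note that $(C,N)$ determines all observations when the header is an index. The policy then answers $\Gamma=G_0(C,N)$ for some function $G_0$. Applying (9) to $1-G_0$ gives

$$P(\Gamma\ne G_0(C,N))\le\epsilon(1-\delta/4)=\epsilon-\Delta.$$

Hence $H(\Gamma|C,N)\le h(\epsilon-\Delta)\le h(\epsilon)-\Delta$, since $h'\ge1$ on $(0,1/3]$. Together with (8), this proves the upper bound. ∎

### C. POMDP Embedding

We now enforce legality through a hidden spot check, a device also used in [8], [9]. The check is rare, so it barely affects any entropy. Three switches $\sigma\in\{0,1\}^3$ determine what the trajectories reveal.

- The state trajectory *sees* the controls if $\sigma_1=1$, and sees the source if $\sigma_2=1$.
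- The observation trajectory always sees the source, and sees the controls if $\sigma_3=1$.
- The control trajectory sees only the controls.

A set $S$ sees whatever its members see. Let $\alpha$ be the sum of $a_S$ over sets that see the controls but not the source. Let $\alpha'$ be the sum over sets that see both.

**Lemma IV.3.** *If $\alpha\ne0$ for some $\sigma$, then the gap problem over deterministic policies is NEXP-hard. If that $\sigma$ also gives $\alpha'\ge0$ and $\alpha+\alpha'\ge0$, then so is the problem over all policies. The hard instances have polynomially bounded costs.*

*Proof:* The state contains a clock and a fixed hidden audit index $j$. With probability $1-\theta$ we have $j=0$, and otherwise $j$ is uniform on $\{1,\ldots,r\}$.

If $j\ne0$ or $\sigma_2=1$, the state draws $\Xi_k$ and the observation copies it. Otherwise the observation kernel draws $\Xi_k$ itself. The state also holds the preceding control if $\sigma_1=1$, and the observation does so if $\sigma_3=1$. Under every policy, $j$ is independent of $(\Xi,U)$.

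When $j\ne0$, the state checks every rule, except that it checks only the $j$th of the $r$ position bits. For this it stores the header, $K$, $C$, $l$, an activity flag, a violation flag, and three running parities for the possible values of that position bit. The number of states is polynomial. A detected violation costs $M$, charged with the last control, and there are no other costs. A policy that plays illegally with probability $p$ therefore has $J\ge\theta Mp/r$, while legal policies have $J=0$.

Let $X^\circ$ consist of $U$ if $\sigma_1=1$, together with $\Xi$ if $\sigma_2=1$. The trajectory $X$ determines $X^\circ$, and the converse holds when $j=0$. Thus

$$H(X|X^\circ)\le h(\theta)+\theta(T+1)\log N_x.$$

Replacing $X$ by $X^\circ$ changes $\Phi$ by at most $\sum_S|a_S|$ times this bound. An inverse-polynomial $\theta$ makes the change at most $|\alpha|\Delta/8$. After the replacement, the objective is

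$$J+\alpha H(U)+\alpha'H(U|\Xi)+\alpha_0H(\Xi), \tag{10}$$

where $\alpha_0$ is the sum of $a_S$ over sets that see the source. The last term is policy-independent and can be approximated in polynomial time.

Under the two sign conditions, a deterministic policy minimizes (10). For $\alpha>0$ this follows by concavity, as in Lemma III.1. For $\alpha<0$, the same argument applies after writing

$$\alpha H(U)+\alpha'H(U|\Xi)=|\alpha|\big[H(\Xi|U)-H(\Xi)\big]+(\alpha+\alpha')H(U|\Xi).$$

It therefore remains to minimize $J+\alpha H(U)$ over deterministic policies.

Modify such a policy to continue legally just before its first violation, and call the resulting controls $U'$. By (1) and (2),

$$|H(U)-H(U')|\le p(L+T\log N_u)+2^{2-L}.$$

Choose $L$ with $2^{2-L}\le\Delta/8$ and a polynomial $M\ge|\alpha|r(L+T\log N_u)/\theta$. Then

$$J+\alpha H(U)\ge\alpha H(U')-|\alpha|\Delta/8. \tag{11}$$

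Consequently, $V-\alpha_0H(\Xi)$ is within $|\alpha|\Delta/4$ of the minimum of $\alpha H(U)$ over legal deterministic policies. For either sign of $\alpha$, Lemma IV.2 separates that minimum by $|\alpha|\Delta$ between yes-inputs and no-inputs, at an explicit threshold. An inverse-polynomial gap remains in $V$. ∎

### D. The Dichotomy

**Theorem IV.1.** *Let $\Phi$ be a penalty.*

1. *If (4) holds, then $V$ equals the optimum with regularizer $\beta H(X|Y,U)+\lambda H(Y,U)$, where $\beta,\lambda\ge0$, and the gap problem is PSPACE-complete.*
2. *If (4) fails, then the gap problem is NEXP-complete.*

*If only deterministic policies are allowed, the same complexity classification holds for regularizers with arbitrary signs.*

*Proof:* The first claim follows from (3) and Lemmas III.1 and III.2.

The settings $(\sigma_1,\sigma_2)=(0,1),(0,0),(1,0)$ give, respectively,

$$\alpha=a_U,\qquad\alpha=a_U+a_{XU},\qquad\alpha=a_U+a_{XU}+a_X.$$

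If (4) fails, one of these is nonzero. Both $\alpha'$ and $\alpha+\alpha'$ are sums over families closed under taking supersets, so they are nonnegative for a penalty by Lemma III.1. Lemma IV.3 gives hardness, and Lemma III.2 gives membership. For deterministic policies, neither of those two lemmas needs a sign condition. ∎

Condition (4) holds exactly when $\Phi$ agrees on all models and deterministic policies with a combination of the smoother and input-output entropies. One direction is (3). For the other, take $\theta=0$ in the embedding. Those two entropies are then constant over deterministic policies, whereas $\alpha H(U)$ is not.

For example, both terms in $H(Y,U)=H(Y|U)+H(U)$ are NEXP-complete as penalties, although their sum is in PSPACE. Also, by Theorem III.1, rewarding $H(X)$ is PSPACE-complete with stochastic policies, although it is NEXP-complete with deterministic ones.

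**Corollary IV.1.** *Over all policies, the gap problem is NEXP-complete for each of $\pm I(X;U)$, $\pm I(Y;U)$, and $\pm I(X;Y)$.*

*Proof:* For the positive signs, take $\sigma=(1,0,0),(0,0,1),(1,0,1)$, respectively. Each gives $(\alpha,\alpha')=(1,0)$. For the negative signs, take $\sigma=(0,1,0),(0,0,0),(1,0,0)$. Each gives $(\alpha,\alpha')=(-1,1)$. Apply Lemmas IV.3 and III.2. ∎

**Corollary IV.2.** *Average the objective over an independent horizon with $P(T=k)=(1-\gamma)\gamma^k$, as in [1], where $1/(1-\gamma)$ is an integer given in unary. For a penalty, the gap problem is in PSPACE if (4) holds, and is NEXP-complete otherwise.*

*Proof:* Horizons beyond a polynomial bound contribute less than $1/(4d)$. The concavity argument and both algorithms of Section III-A apply to the remaining weighted sum.

For hardness, take the instance of Lemma IV.3, with horizon $T_0$. After that time, move to an absorbing state with blank observations. Charge $L\sum_S|a_S|$ for each nonblank control from time $T_0$ on. For $T\ge T_0$, each $H(S)$ exceeds its value at $T_0$ by at most $\sum_{k=T_0}^{T-1}H(U_k)$. By (2), blank controls are therefore optimal up to an error of $E[T]N_u2^{1-L}\sum_S|a_S|$.

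Also, $P(T<T_0)\le T_0(1-\gamma)$, and the objectives up to horizon $T_0$ are polynomially bounded. Choosing first $1/(1-\gamma)$ and then $L$ polynomially large preserves an inverse-polynomial gap. ∎

## V. Operational Interpretations and Relationships

### A. Rate-Cost Trade-Offs with a Selective Sensor

Consider the networked loop of [1], but let the encoder choose what to convey. At time $k<T$, it sends a binary word $W_k$ that depends on $Y^k$. The word belongs to a prefix-free codebook determined by $W^{k-1}$, which may consist of the empty word alone. The control $U_k$ is a function of $W^k$. For a fixed rational price $\lambda>0$, define

$$V_{\rm bits}=\min\Big(J+\lambda E\sum_{k<T}|W_k|\Big),\qquad V_U=\min_\mu\big(J_\mu+\lambda H_\mu(U)\big).$$

Shared randomness does not lower $V_{\rm bits}$, since its best realization can be fixed. The source coding bounds [13] give

$$V_U\le V_{\rm bits}\le V_U+\lambda T. \tag{12}$$

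**Theorem V.1.** *Fix $\lambda>0$ and $\kappa\in(0,1)$. Given a model, a unary horizon $T$, and a threshold $\tau$, it is NEXP-hard to distinguish*

$$V_{\rm bits}\le\tau\qquad\text{from}\qquad V_U\ge\tau+3T^{1-\kappa}.$$

*Thus both quantities are NEXP-hard to approximate within $T^{1-\kappa}$. The gap problem for $V_{\rm bits}$ is NEXP-complete.*

*Proof:* Use the relay model with $\sigma=0$, $\theta=1$, and $\alpha=\lambda$, and let $T_0$ be its horizon. Run $n$ independent rounds, replacing the final blank symbol of each round by the first symbol of the next. Then $T=nT_0$.

For a yes-input, use the first policy of Lemma IV.2 in every round. Encode $U_k$ with length $-\log p(U_k|U^{k-1})$. These lengths are integers and satisfy Kraft's inequality. Hence $V_{\rm bits}\le n\lambda h_0$.

For a no-input, take a deterministic policy attaining $V_U$. Write $U_{(m)}$ for its controls in round $m$, and $\Xi_{(<m)}$ for the source symbols of earlier rounds. The latter determine all earlier controls, so

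$$H(U)\ge\sum_{m=1}^nH(U_{(m)}|\Xi_{(<m)}).$$

Given $\Xi_{(<m)}$, round $m$ is a fresh instance played by a deterministic policy. Lemma IV.2 and (11) now give $V_U\ge n\lambda(h_0+\Delta/2)$. Any $n\ge(6T_0/(\lambda\Delta))^{1/\kappa}$ produces the stated gap, and such an $n$ can be chosen polynomial.

For membership in NEXP, each codebook uses at most $N_y^T$ words. After pruning its code tree, their lengths are at most $N_y^T$. An optimal code can thus be guessed and evaluated in exponential time. ∎

The coding bounds in [1], [5], and (12) all leave slack at every time step. Unless PSPACE = NEXP, no quantity computable in polynomial space approximates $V_{\rm bits}$ within $T^{1-\kappa}$ on all models. Our hard models grow with $T$, so this does not exclude a vanishing per-step error for each fixed model.

### B. Relationship to Fully Observed Problems

Partial observation is the source of the NEXP-hardness of $V_U$. If $Y_k=X_k$, the classical argument of [19], [20] places its gap problem in PSPACE.

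Indeed, $H(U)=\min_qE[-\log q(U)]$. For fixed $q$, the problem is a Markov decision process with state $(X_k,U^{k-1})$. Some optimal policy therefore applies a single map from states to controls after each control history. A depth-first search over these maps, carrying the vector $p(x_k,u^{k-1})$, uses polynomial space. With partial observation, one control history may instead be shared by exponentially many sensor beliefs.

## VI. Illustrative Example

Let the sensor observe a uniformly random edge of a triangle, and require the controller to name one of its endpoints. The four measures of data use have the following minima.

| Measure | Minimum (bits) | Achieved by |
|---|---|---|
| Input-output entropy | $\log3\approx1.585$ | Any deterministic rule |
| Prefix-free length | $1$ | Using only two vertices |
| Control entropy | $h(1/3)\approx0.918$ | Using only two vertices |
| Directed information | $\log(3/2)\approx0.585$ | Choosing an endpoint uniformly |

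The middle entries are minimal because no vertex meets all three edges. The last is minimal because the control leaves at most two possible edges.

On a general graph, minimizing the control entropy is the NP-hard minimum entropy orientation problem [11]. The relay task poses an assignment problem of a similar kind with exponentially many outputs, using only polynomially many states.

## VII. Conclusion

Unless PSPACE = NEXP, the penalties that reduce to the smoother and input-output entropies are the only nonnegative combinations of conditional trajectory entropies that can be optimized in polynomial space. The actual bit cost of feedback is NEXP-complete, whereas its directed-information relaxation is PSPACE-complete at inverse-polynomial accuracy.

Three questions are not settled here. We have classified only some mixed-sign regularizers over stochastic policies. Theorem III.1 does not cover exponentially small errors. Finally, we do not know whether the gap in Theorem V.1 can be made proportional to $T$.
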